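# Exact Divergence Rates of Potential-Reduction Algorithms with Line Search on Infeasible Linear Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a linear program with no optimal solution, the infeasible-interior-point potential-reduction algorithms of Mizuno, Kojima, and Todd certify, through the norm of their iterates, that ever larger boxes contain no solution. We determine how fast the certified radius grows from a fixed starting point. For their constrained algorithm, with any admissible step sizes, the radius at the $k$th iterate is at most $(k+1)/2$ times the size of the starting point. For all three of their algorithms, with a line search that attains a fixed fraction of the best decrease, it is $\Theta(k)$ on *every* such linear program. With an exact line search, the $k$th iterate divided by $k$ converges to a Farkas ray. The order $\Theta(k)$ also holds for the standard path-following algorithm with longest steps. We then minimize the potential function over a three-parameter family of Taylor steps of order $p$. Under a mild assumption on the data, the radius is asymptotic to $Ck^{2p+1}$ with an explicit $C$. All results concern a common primal and dual step, and the asymptotic constants depend on the instance.

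**Key words.** Linear Programming, Infeasible-Interior-Point Algorithm, Potential Function, Infeasibility Detection, Lower Bound.

**AMS subject classifications.** 90C05, 90C51, 65K05

## 1. Introduction

Primal-dual infeasible-interior-point algorithms, such as that of Lustig [8], work on a linear program without embedding it in an artificial one. Kojima, Megiddo, and Mizuno [6] established global convergence, and Zhang [20] and Mizuno [9] obtained polynomial bounds. Mizuno, Kojima, and Todd [10] gave three polynomial algorithms driven by potential functions. These start from a point of size $\rho_0=\gamma_0\rho$. They either solve the problem approximately or prove that it has no optimal solution of norm at most $\rho$.

The iteration bounds in [10] contain a factor $\gamma_0^{-4}$. Section 6(A) of that paper points out that $\gamma_0$ need not be fixed in advance, since each iterate of a single run certifies some radius to be free of solutions. One might hope that the factor $\gamma_0^{-4}$ is an artifact of the analysis, and that with a line search this radius grows geometrically, at least on well-behaved problems.

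We show that this happens on no problem at all. With a line search, the radius grows linearly on every linear program without an optimal solution. So the number of iterations is exponential in the number of digits of the radius. We also measure what better directions can achieve. Suppose that the centering target, the damping, and the reduction of the residual are all chosen to minimize the potential function. Then, outside a special class of data, the exponent rises from 1 to exactly 3, and with steps of order $p$ it rises to exactly $2p+1$.

The behavior of these methods on infeasible problems has been studied by Kojima, Megiddo, and Mizuno [6] and Kojima, Noma, and Yoshise [7]. Todd and Ye [17] derived stopping rules from approximate Farkas lemmas. Closest to our subject are two papers. Mizuno, Todd, and Ye [11] describe the boundary behavior of the surface of centers, and Todd [16] shows that the iterates can be viewed as searching for a certificate of infeasibility. To our knowledge, the literature does not determine the order of growth of the iterates for the algorithms considered here. Negative results such as those of Gu and Roos [4] and Allamigeon, Benchimol, Gaubert, and Joswig [1] concern specially constructed instances.

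Two other classes of methods give a scale of comparison. Homogeneous and related methods [19, 13, 5] produce an $\epsilon$-approximate certificate for a fixed instance in $O(\ln(1/\epsilon))$ iterations. First-order methods diverge linearly along a Farkas ray, by a theorem of Pazy [14]; see Applegate, Díaz, Lu, and Lubin [2]. The algorithms of [10] with line search turn out to behave like the second class.

Let $A$ be an $m\times n$ matrix of rank $m$, $b\in R^m$, and $c\in R^n$. We consider

$$\text{(P)}\quad \min\{c^Tx: Ax=b,\ x\ge0\},\qquad\qquad \text{(D)}\quad \max\{b^Ty: A^Ty+z=c,\ z\ge0\}.$$

The pair is called *infeasible* if (P) or (D) is infeasible, that is, if there is no optimal solution. The starting point is $(x^1,y^1,z^1)=\rho_0(e,0,e)$, where $\rho_0>0$ and $e$ is the vector of ones. Put $r_P:=Ax^1-b$ and $r_D:=z^1-c$. Every point that we consider satisfies

$$Ax=b+\theta r_P,\qquad A^Ty+z=c+\theta r_D \tag{1}$$

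for some $\theta\le1$, which we call its *level*. The point is *interior* if $x>0$ and $z>0$. We write $w:=x\circ z$ for the componentwise product and $g:=x^Tz=e^Tw$. Iteration numbers are superscripts on vectors and subscripts on scalars.

Fix $\nu>0$ and $\gamma_1\in(0,1)$, and put $\kappa:=\gamma_1g_1$. On points satisfying (1) with $\theta\ge0$, the two potential functions of [10] are

$$\phi=\nu\ln g-\sum_{i=1}^n\ln\frac{nw_i}{g},\qquad \psi=\phi-\ln\Big(1-\frac{\kappa\theta}{g}\Big). \tag{2}$$

The first is the Tanabe–Todd–Ye function. The second is defined when $g>\kappa\theta$.

Section 2 recalls the algorithms, proves a nonasymptotic lower bound, and states the theorem on linear divergence. Section 3 describes the interior points near the lowest attainable level, and Section 4 uses this description to prove the theorem. Section 5 treats steps of order $p$, and Section 6 treats path following. Section 7 discusses consequences and limitations.

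## 2. Linear divergence of the potential-reduction algorithms

At an interior point of level $\theta$, the Newton direction with target $\mu$ solves

$$A\Delta x=-\theta r_P,\qquad A^T\Delta y+\Delta z=-\theta r_D,\qquad z\circ\Delta x+x\circ\Delta z=\mu e-w. \tag{3}$$

A step of size $\alpha$ leads to level $(1-\alpha)\theta$. A superscript $+$ marks quantities after a step. The algorithms of [10] take $\mu:=g/(n+\nu)$ and choose a step size $\alpha>0$ that keeps the point interior.

**Algorithm I.** Move along (3) so that $\phi$ decreases and

$$g^+\ge(1-\alpha)g. \tag{4}$$

**Algorithm II.** Move along (3) so that $\psi$ decreases.

**Algorithm III.** Fix $\lambda\in(0,1)$. If $\min_iw_i\ge\lambda g/n$, proceed as in Algorithm II. Otherwise decrease $\psi$ by a *centering step*, whose direction solves (3) with right-hand sides $0$, $0$, and $(g/n)e-w$.

We switch off the stopping rules and return to them in Section 7(A). For $\eta\in(0,1]$, an *$\eta$-line search* is any rule that attains, at each iteration, at least $\eta$ times the largest decrease available along the direction. In Algorithm I this decrease is taken subject to (4). The case $\eta=1$ is the exact line search proposed in [10, Section 6(A)].

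Define the *certified radius*

$$R_k:=\frac{\gamma_1\theta_k\rho_0^2\,\|(x^k,z^k)\|_1}{2g_k},$$

with $\gamma_1:=1$ for Algorithm I. The test of [10, Section 6(A)] states that if $\rho_0\le\rho<R_k$, then no optimal solution satisfies $\|(x^*,z^*)\|_\infty\le\rho$.

The levels $\theta\in[0,1]$ at which (1) has a solution with $x,z\ge0$ form a projection of a polyhedron, hence a closed interval $[\theta_*,1]$. A positive solution persists at nearby levels, so $\theta_*<1$. If the pair is infeasible, then $\theta_*>0$, and by persistence and convexity every interior point has level greater than $\theta_*$. In that case all step sizes along (3) are less than one.

Our first bound holds for all data and does not involve the dimension.

**Theorem 1.** *For any linear program, and any step sizes in $(0,1)$ satisfying (4), the iterates of Algorithm I satisfy $R_k\le\rho_0(k+1)/2$.*

*Proof.* We use a variant of the orthogonality identities of [6, 9]. Put
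$$h:=r_D^T(x-x^1)-r_P^T(y-y^1).$$
By (1), $(x-x^1)^T(z-z^1)=(\theta-1)h$. Expanding the left side gives

$$\rho_0\|(x,z)\|_1=g+g_1+(1-\theta)h. \tag{5}$$

By (3), $\Delta x^T\Delta z=-\theta(r_D^T\Delta x-r_P^T\Delta y)$, so $h^+=h-\alpha\Delta x^T\Delta z/\theta$. Since
$$g^+=(1-\alpha)g+\alpha n\mu+\alpha^2\Delta x^T\Delta z,$$
condition (4) gives $-\alpha\Delta x^T\Delta z\le n\mu\le g$. Hence $h_{k+1}\le h_k+G_k$, where $G_k:=g_k/\theta_k$.

Condition (4) also says that $G_k$ is nondecreasing. As $h_1=0$, we get $h_k\le(k-1)G_k$. Both $g_k$ and $g_1$ are at most $G_k$, so (5) yields $\rho_0\|(x^k,z^k)\|_1\le(k+1)G_k$. This is the claim. □

Algorithms II and III are not subject to (4). With a line search they nevertheless have the same order of growth.

Call $(\bar x,\bar y,\bar z)$ a *Farkas ray* if $(\bar x,\bar z)$ is nonnegative and nonzero, $A\bar x=0$, $A^T\bar y+\bar z=0$, and
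$$b^T\bar y>0\ \text{ if }\bar z\ne0,\qquad c^T\bar x<0\ \text{ if }\bar x\ne0.$$
From now on, implied constants may depend on the data, the parameters, and the run, but not on $k$. The symbols $C,\epsilon_1,\epsilon_2,\dots$ denote positive constants of this kind.

**Theorem 2.** *Let the pair (P), (D) be infeasible, and run Algorithm I, II, or III with an $\eta$-line search. Then*
$$\theta_k-\theta_*=\Theta(1/k),\qquad \|(x^k,z^k)\|_1=\Theta(k),\qquad R_k=\Theta(k),$$
*and the largest available decrease of the potential function at iteration $k$ is $\Theta(k^{-2})$. If $\eta=1$, then $(x^k,y^k,z^k)/k$ converges to a Farkas ray.*

No nondegeneracy or strict infeasibility is assumed, and (P) and (D) may both be infeasible.

## 3. Interior points near the lowest level

In the rest of the paper the pair is infeasible, and $t:=\theta-\theta_*$.

Let $x^\circ,z^\circ\ge0$ belong to a solution of (1) at level $\theta_*$ and have maximal supports. Define
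$$J_P:=\{i:x_i^\circ=0\},\qquad J_D:=\{i:z^\circ_i=0\},\qquad J:=J_P\cup J_D,\qquad K:=\{1,\dots,n\}\setminus J.$$
There is no interior point at level $\theta_*$, so $J\neq\emptyset$. Let $\chi$ be the indicator vector of $J$, and put $g_J:=\chi^Tw$ and $g_K:=g-g_J$.

Every solvable linear program has a strictly complementary optimal pair [3]. Apply this, with zero objective, to each of the two feasible sets at level $\theta_*$. We obtain a vector $\hat z\ge0$ in the range of $A^T$ with support $J_P$, and a vector $\hat x\ge0$ in $\ker A$ with support $J_D$. Since $\hat x^T\hat z=0$, the sets $J_P$ and $J_D$ are disjoint. Put $\pi_i:=1,0,-1$ for $i\in J_P,K,J_D$, respectively.

The first lemma removes the singularity at $t=0$. Rescaling and then applying the implicit function theorem is a known device for paths that end at an optimal solution; see Stoer and Wechs [15]. Here some variables tend to infinity while the products stay positive.

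**Lemma 3.** *There are positive vector functions $\xi(w,t)$ and $\zeta(w,t)$, real analytic on a neighborhood of $\{w>0\}\times[0,1-\theta_*]$, with the following properties.*

*(a) For $t>0$, the unique interior point of level $\theta_*+t$ with products $w$ is given by $x_i=t^{\pi_i}\xi_i(w,t)$ and $z_i=t^{-\pi_i}\zeta_i(w,t)$.*

*(b) There is a subspace $V\subseteq R^K$ such that, as $w$ varies, $\xi_K(w,0)$ stays in a translate of $V$ and $\zeta_K(w,0)$ stays in a translate of $V^\perp$.*

*Proof.* Let $T:=\mathrm{diag}(t^{\pi_i})$, $x':=(x^1-x^\circ)/(1-\theta_*)$, and $z':=(z^1-z^\circ)/(1-\theta_*)$. The vectors $x^\circ+tx'+\hat x/t$ and $z^\circ+tz'+\hat z/t$ satisfy (1) at level $\theta_*+t$ for a suitable $y$. Multiply them by $T^{-1}$ and $T$, respectively. In the block order $(J_P,K,J_D)$, we get
$$\xi^\circ(t):=(x',\ x^\circ+tx',\ \hat x+tx^\circ+t^2x'),\qquad \zeta^\circ(t):=(\hat z+tz^\circ+t^2z',\ z^\circ+tz',\ z'),$$
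where each entry is restricted to its block. These vectors are polynomial in $t$ and positive on all of $[0,1-\theta_*]$.

Choose a basis of $\ker A$ adapted to the chain
$$\ker A\ \supseteq\ \{v\in\ker A:v_{J_P}=0\}\ \supseteq\ \{v\in\ker A:v_{J_P}=0,\ v_K=0\}.$$
Multiply the three resulting groups of basis vectors by $tT^{-1}$, $T^{-1}$, and $t^{-1}T^{-1}$. They become
$$(v_{J_P},\,tv_K,\,t^2v_{J_D}),\qquad(0,\,v_K,\,tv_{J_D}),\qquad(0,\,0,\,v_{J_D}).$$
Let $M(t)$ be the matrix with these columns. For $t\ne0$ they form a basis of $T^{-1}\ker A$. By the choice of basis they remain independent at $t=0$.

For $t>0$, the variables $\xi=T^{-1}x$ and $\zeta=Tz$ turn (1) and $x\circ z=w$ into
$$\xi-\xi^\circ(t)\in\operatorname{range}M(t),\qquad M(t)^T(\zeta-\zeta^\circ(t))=0,\qquad \xi\circ\zeta=w. \tag{6}$$
For $t$ in a neighborhood of $[0,1-\theta_*]$, system (6) has exactly one positive solution. Indeed, it is the optimality system for minimizing the strictly convex and coercive function $\zeta^\circ(t)^T\xi-\sum_iw_i\ln\xi_i$ over the positive part of $\xi^\circ(t)+\operatorname{range}M(t)$.

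The Jacobian of (6) is nonsingular, because $d\xi^Td\zeta=0$ and $\zeta\circ d\xi+\xi\circ d\zeta=0$ force $d\xi=d\zeta=0$. The implicit function theorem gives analyticity, and (a) follows.

Each column of $M(0)$ is supported on a single block. So (b) holds with $V$ the span of the vectors $v_K$ of the second group. □

The next lemma reduces our theorems to estimates of $t_k$.

**Lemma 4.** *Suppose that a sequence of interior points has $t_k\to0$ and $w^k\to w^\infty>0$. Then $t_k(x^k,y^k,z^k)$ converges to a Farkas ray, and*
$$t_kR_k\to\tfrac12\gamma_1\rho_0\theta_*(1-\theta_*)\,g_J^\infty/g^\infty. \tag{7}$$

*Proof.* By Lemma 3, $t_kx^k\to\bar x\ge0$ with support $J_D$, and $t_kz^k\to\bar z\ge0$ with support $J_P$. Multiplying (1) by $t_k$ shows that $A\bar x=0$ and that $t_ky^k\to\bar y$ with $A^T\bar y+\bar z=0$. From $\bar z^Tx^\circ=0$, $\bar x^Tz^\circ=0$, and (1) at level $\theta_*$, we get
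$$(1-\theta_*)b^T\bar y=\theta_*\rho_0\|\bar z\|_1,\qquad(1-\theta_*)c^T\bar x=-\theta_*\rho_0\|\bar x\|_1.$$
So the limit is a Farkas ray.

Since $\bar z$ is orthogonal to $\ker A$,
$$\bar z^Tx^k=\bar z^T(x^\circ+t_kx')=t_k\rho_0\|\bar z\|_1/(1-\theta_*).$$
On the other hand, Lemma 3 gives $\bar z^Tx^k/t_k\to\sum_{i\in J_P}w_i^\infty$. The same argument applies to $\bar x^Tz^k$. Hence $\rho_0\|(\bar x,\bar z)\|_1=(1-\theta_*)g_J^\infty$, which gives (7). □

We now compute the effect of a step. For use in Section 5 we allow power series steps, as in Monteiro, Adler, and Resende [12]. Given $p\ge1$, $\alpha\ge0$, and $u\in R^n$, solve
$$A\Delta_1x=-\alpha\theta r_P,\qquad A^T\Delta_1y+\Delta_1z=-\alpha\theta r_D,\qquad z\circ\Delta_1x+x\circ\Delta_1z=u,$$
and, for $j=2,\dots,p$,
$$A\Delta_jx=0,\qquad A^T\Delta_jy+\Delta_jz=0,\qquad z\circ\Delta_jx+x\circ\Delta_jz=-\sum_{l=1}^{j-1}\Delta_lx\circ\Delta_{j-l}z.$$
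The *step of order $p$ with data $(\alpha,u)$* adds $\sum_{j=1}^p(\Delta_jx,\Delta_jy,\Delta_jz)$ to the current point. We measure its length by
$$a:=\alpha\theta/t,\qquad\text{so that}\qquad t^+=(1-a)t\quad\text{and}\quad at\le\alpha\le at/\theta_*.$$
If the new point is interior, then $a<1$.

**Lemma 5.** *We have $w^+=W(w,t,a,u)$, where $W$ is a polynomial in $(a,u)$ whose coefficients are analytic in $(w,t)$, including at $t=0$. Uniformly for $w$ in a compact set of positive vectors, $t\in[0,1-\theta_*]$, $a\in[0,1]$, and bounded $u$,*
$$W=w+u-a^{p+1}\chi\circ w+O\big(ta^{p+1}+\|u\|(a+\|u\|)^p\big). \tag{8}$$
*For $t>0$ the new point is interior whenever $a+\|u\|$ is below a constant that depends only on the compact set. Finally,*
$$\sum_{i\in K}W_i(w,0,a,u)=\sum_{i\in K}(w_i+u_i). \tag{9}$$

*Proof.* Consider the curve of interior points with level $(1-s\alpha)\theta$ and products $w+su$, for small $s$. Comparing powers of $s$ shows that $(\Delta_jx,\Delta_jy,\Delta_jz)$ is its $j$th Taylor coefficient. By Lemma 3, along this curve $t^{-\pi_i}x_i$ and $t^{\pi_i}z_i$ equal
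$$(1-sa)^{\pi_i}\xi_i(w+su,\,t-sat)\qquad\text{and}\qquad(1-sa)^{-\pi_i}\zeta_i(w+su,\,t-sat).$$
Let $\xi^{(j)}$ and $\zeta^{(j)}$ be the coefficients of $s^j$ in these expressions. They are homogeneous polynomials of degree $j$ in $(a,u)$, with coefficients analytic in $(w,t)$. Thus the step multiplies each variable by $1+O(a+\|u\|)$, which proves the statement on interior points.

The product of the two full series is $w+su$. Therefore
$$W=w+u+\sum_{1\le j,l\le p,\ \ j+l>p}\xi^{(j)}\circ\zeta^{(l)}. \tag{10}$$
The monomials in this sum that contain a component of $u$ contribute $O(\|u\|(a+\|u\|)^p)$. The others are multiples of $a^{p+1}$, and their coefficients are within $O(t)$ of their values at $t=0$.

For $t=0$ and $u=0$, the factors $\xi_i$ and $\zeta_i$ do not depend on $s$. Then $W_i=w_i$ on $K$, and on $J$
$$W_i=w_i(1-a)(1+a+\dots+a^p)=w_i(1-a^{p+1}).$$
This proves (8).

At $t=0$, Lemma 3(b) gives $\xi_K^{(j)}\in V$ and $\zeta_K^{(l)}\in V^\perp$ for $j,l\ge1$. So (10) implies (9). □

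A step of size $\alpha$ along (3) is the case $p=1$, $u=\alpha(\mu e-w)$. For bounded $\mu$ we have $\|u\|=O(ta)$, and (8) becomes
$$w^+=w+\alpha(\mu e-w)-a^2\chi\circ w+O(ta^2). \tag{11}$$
Thus the products indexed by $J$ suffer a loss of order $a^2$, while the centering term is only of order $ta$.

## 4. Analysis of the line search

Three more lemmas are needed for Theorem 2. For a function $F(w,\theta)$, write
$$\mathcal LF:=\sum_{i\in J}w_i\frac{\partial F}{\partial w_i}.$$
The first lemma does not depend on the step-size rule.

**Lemma 6.** *Suppose that, from some iteration on, all steps are along (3) with $0\le\mu_k\le g_k/n$. Suppose also that the iterates are interior, the $w^k$ stay in a compact set of positive vectors, and $t_k\to0$. Then $S_k:=\sum_{j\ge k}a_j^2$ is finite, and $w^k$ converges to some $w^\infty>0$. If $F$ is continuously differentiable near $(w^\infty,\theta_*)$, then*
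$$F(w^k,\theta_k)=F(w^\infty,\theta_*)+\big(\mathcal LF(w^\infty,\theta_*)+o(1)\big)S_k+O(t_k). \tag{12}$$

*Proof.* Since $t_j-t_{j+1}=\alpha_j\theta_j$, we have $\sum_{j\ge k}\alpha_j\le t_k/\theta_*$. Summing the components of (11) gives $g^+\le g-a^2g_J/2$ for small $t$. Hence $\sum_ja_j^2<\infty$.

By (11) again, $w^{j+1}-w^j=-a_j^2\chi\circ w^j+O(\alpha_j)$, so $w^j$ converges. By the mean value theorem, the increment of $F$ at iteration $j$ is
$$-\big(\mathcal LF(w^\infty,\theta_*)+o(1)\big)a_j^2+O(\alpha_j).$$
Summing over $j\ge k$ gives (12). □

Let $\Psi$ stand for $\phi$ in Algorithm I and for $\psi$ in the other two. Then $\partial\Psi/\partial w_i=D/g-1/w_i$, where
$$D:=n+\nu\ \text{ for }\phi,\qquad D:=n+\nu+1-\frac g{g-\kappa\theta}\ \text{ for }\psi.$$
Put
$$B:=-\mathcal L\Psi=|J|-Dg_J/g.$$
Let $-E$ be the derivative of $\Psi(w,\theta)$ in the direction $(\mu e-w,-\theta)$, with $\mu=g/(n+\nu)$. For $\phi$,
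$$E=\sum_{i=1}^n\frac{(w_i-\mu)^2}{\mu w_i}.$$
This is positive because $n\mu<g$. For $\psi$ one adds the positive term $n\mu\kappa\theta/(g(g-\kappa\theta))$.

Let $f_k(a)$ be the change in $\Psi$ caused by a step of length $a$ along (3) from the $k$th iterate.

**Lemma 7.** *Under the assumptions of Theorem 2, the pairs $(w^k,\theta_k)$ stay in a compact subset of the domain of $\Psi$, and only finitely many centering steps occur. For $a$ below a positive constant,*
$$f_k(a)=-\frac{E_k}{\theta_k}t_ka+B_ka^2+O(t_ka^2+a^4). \tag{13}$$
*A decrease of at least $\epsilon_1t_k^2$ is available along (3), and $t_k\to0$.*

*Proof.* All iterates satisfy $g\ge\gamma_1\theta_*g_1$, by (4) or by the finiteness of $\psi$. In (2), the terms $-\sum_i\ln(nw_i/g)$ and $-\ln(1-\kappa\theta/g)$ are nonnegative. So $\Psi$ is bounded below. Moreover, its initial value yields upper bounds on $g$ and on each of these terms that occurs in $\Psi$. This proves compactness.

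When $\min_iw_i<\lambda g/n$, some centering step decreases $\psi$ by at least $(1-\lambda)^2/4$ [10, Lemma 12]. Hence only finitely many centering steps occur.

Formula (13) follows from (11) and Taylor's theorem. By compactness, $E_k$ is bounded away from zero. Also, by (11),
$$g^+-(1-\alpha)g=a\Big(\frac{n\mu}{\theta}\,t-(g_J+O(t))\,a\Big). \tag{14}$$
So if $a$ is a small fixed multiple of $t_k$, then (4) holds and $f_k(a)\le-\epsilon_1t_k^2$. The line search gains at least $\eta\epsilon_1t_k^2$. Therefore $\sum_kt_k^2<\infty$. □

Lemma 6 now applies. In particular, $a_k\to0$, $E_k\to E_\infty>0$, and $B_k$ has a limit $B_\infty$.

In Algorithm I, condition (4) and (14) force $a_k=O(t_k)$. In the other algorithms the potential function must force this by itself. That is not obvious, because a loss in the products can lower $\psi$. The next lemma shows that the line search uses up this possibility.

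**Lemma 8.** *For Algorithms II and III, $B_\infty>0$.*

*Proof.* If $B_\infty<0$, then by (13) a small fixed $a$ gives a fixed decrease for all large $k$. This is impossible, since $\psi$ is bounded below.

Suppose that $B_\infty=0$. Then $D>0$ at the limit. Also $\partial D/\partial g=\kappa\theta/(g-\kappa\theta)^2>0$. So at the limit
$$\mathcal LB=-\frac{g_J^2}{g}\,\frac{\partial D}{\partial g}-D\,\frac{g_Jg_K}{g^2}<0.$$
By (12), $B_k=-(\epsilon_2+o(1))S_k+O(t_k)$.

Put $\Lambda_k:=S_k+t_k^{2/3}$, which tends to zero. For large $k$ and $0\le a\le\Lambda_k^{1/2}$, formula (13) gives
$$-C\Lambda_k^{3/2}a\ \le\ f_k(a)\ \le\ -\epsilon_3(t_ka+S_ka^2)+Ca^4. \tag{15}$$
Either $S_k\ge\Lambda_k/2$ or $t_k\ge\Lambda_k^{3/2}/3$. So for $a=\epsilon\Lambda_k^{1/2}$ with $0<\epsilon\le1$, the right side of (15) is at most
$$(-\epsilon_3\epsilon^2/3+C\epsilon^4)\Lambda_k^2.$$
Fixing $\epsilon$ small, we see that a decrease $\epsilon_4\Lambda_k^2$ is available.

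The chosen step satisfies $a_k^2\le S_k\le\Lambda_k$. Hence the left inequality in (15) applies to it, and
$$\eta\epsilon_4\Lambda_k^2\le C\Lambda_k^{3/2}a_k.$$
Thus $a_k^2\ge\epsilon_5\Lambda_k\ge\epsilon_5S_k$, and so $S_{k+1}=S_k-a_k^2\le(1-\epsilon_5)S_k$.

It follows that $a_k$ decays geometrically, and therefore $\prod_k(1-a_k)>0$. Since $t_{k+1}=(1-a_k)t_k$, this contradicts $t_k\to0$. □

*Proof of Theorem 2.* Put $s_k:=a_k/t_k$. We first show that $s_k$ is bounded.

In Algorithm I, the left side of (14) is exactly quadratic in $a$. So for large $k$, condition (4) says that $a/t_k\le\bar s_k$, where
$$\bar s_k\to\bar s:=\frac{n\mu_\infty}{\theta_*g_J^\infty}.$$
In Algorithms II and III put $\bar s:=\infty$. There $f_k(a_k)\le0$, $a_k\to0$, formula (13), and Lemma 8 together bound $s_k$.

Uniformly for bounded $s\geq0$, formula (13) gives
$$t_k^{-2}f_k(t_ks)\ \to\ -\frac{E_\infty}{\theta_*}s+B_\infty s^2. \tag{16}$$
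Since $f_k(a_k)\le-\eta\epsilon_1t_k^2$, the $s_k$ are also bounded away from zero. It follows as well that the attained decrease, and hence the largest available one, is $\Theta(t_k^2)$. Now
$$\frac1{t_{k+1}}-\frac1{t_k}=\frac{s_k}{1-a_k},$$
so $t_k=\Theta(1/k)$. Lemma 4 gives the estimates for the norm and for $R_k$.

Let $\eta=1$. The limit in (16) is strictly convex if $B_\infty>0$. Otherwise we are in Algorithm I, and it is strictly decreasing on the bounded interval $[0,\bar s]$. In both cases it has a unique minimizer $s_*>0$ subject to $0\le s\le\bar s$. Hence $s_k\to s_*$ and $kt_k\to1/s_*$. Lemma 4 completes the proof. □

## 5. A variant with growth of order $k^{2p+1}$

Direction (3) ties the amount of centering to the reduction of the residual, and its target lies below the average product. We now remove both restrictions and allow steps of any fixed order $p\ge1$. The resulting method is idealized, in that we do not count the cost of its search.

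**Algorithm IV.**

*Step 1:* Start from $\rho_0(e,0,e)$.

*Step 2:* Consider the steps of order $p$ with data $(\alpha,\ \beta(\mu e-w))$, where
$$\alpha\in[0,1],\qquad\beta\in[0,1],\qquad\mu\in[0,2g/n].$$
Among those that lead to an interior point with $g^+>\kappa\theta^+$, take one that minimizes $\psi$. Repeat Step 2.

For $p=1$ this family contains both kinds of steps of Algorithm III, with all step sizes up to one. A minimizer exists, because the parameter box is compact and so are the sublevel sets of $\psi$ with $\theta\in[\theta_*,1]$.

We assume in this section that $K\neq\emptyset$. This excludes only special data. For example, if (D) is feasible, then $J_D=\emptyset$. In that case $K=\emptyset$ would mean $x^\circ=0$, which makes $b$ a negative multiple of $Ae$. Likewise, if (P) is feasible, then $K=\emptyset$ would put $c$ plus a positive multiple of $e$ in the range of $A^T$.

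**Theorem 9.** *Let the pair (P), (D) be infeasible with $K\ne\emptyset$. For Algorithm IV, $(x^k,y^k,z^k)/k^{2p+1}$ converges to a Farkas ray, and*
$$R_k\ \sim\ \frac{\gamma_1\rho_0\,\nu\,(1-\theta_*)}{2(p+1)\,|K|}\left(\frac{k}{2p+1}\right)^{2p+1}.$$

For the proof, define
$$\omega(\theta):=\frac{(\nu+1)\kappa\theta}{\nu n},\qquad\omega_*:=\omega(\theta_*),\qquad d:=\frac{w}{\omega(\theta)}-e,\qquad\bar d:=\frac{e^Td}n.$$
Substitution in (2) gives $\psi=\text{const}+\nu\ln\theta+Q(d)$, where
$$Q(d):=(n+\nu+1)\ln(1+\bar d)-\sum_{i=1}^n\ln(1+d_i)-\ln\big(1+(\nu+1)\bar d\big).$$
Let $\Pi$ be the orthogonal projection onto $e^\perp$. Then $Q(d)=Q_2(d)+O(\|d\|^3)$ near zero, with the positive definite form
$$Q_2(d):=\tfrac12\|\Pi d\|^2+\tfrac12\nu(\nu+1)\bar d^{\,2}.$$
Thus Step 2 minimizes
$$\nu\ln(1-\alpha)+Q(d^+). \tag{17}$$

Lemma 10 shows that the steps become short, Lemma 11 finds their order, and Lemma 12 finds the constant. All three are under the assumptions of Theorem 9.

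**Lemma 10.** *We have $t_k\to0$, $d^k\to0$, $a_k\to0$, and $u^k\to0$, where $u^k:=\beta_k(\mu_ke-w^k)$.*

*Proof.* As in Lemma 7, the pairs $(w^k,\theta_k)$ stay in a compact subset of the domain of $\psi$, and the decreases of $\psi$ tend to zero.

The choice $\beta=\alpha$, $\mu=g/(n+\nu)$ gives $w^+=w+\alpha(\mu e-w)+O(a^2)$ by (8). So a decrease of order $t_k^2$ is available, and $t_k\to0$.

A step with $\alpha=0$ changes $\psi$ by $\beta\,\nabla_w\psi^T(\mu e-w)+O(\beta^2)$. We claim that the coefficient of $\beta$ can be made negative unless $w=\omega(\theta)e$.

- If $w$ is not a multiple of $e$, take $\mu=g/n$. The coefficient is $n-\mu\sum_i1/w_i<0$.
- If $w$ is a multiple of $e$, the coefficient is $(D-n)(n\mu-g)/g$. It is negative for $\mu=0$ or for $\mu=2g/n$, unless $D=n$. The equation $D=n$ means $w=\omega(\theta)e$.

So near any limit point of $w^k$ other than $\omega_*e$, a fixed decrease would be available. Hence $w^k\to\omega_*e$.

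Let $(a,u)$ be a limit point of the bounded sequence $(a_k,u^k)$. Then $u$ is a multiple of $e$, and by continuity $W(\omega_*e,0,a,u)=\omega_*e$. Since $K\ne\emptyset$, identity (9) gives $u=0$. Since $J\ne\emptyset$, formula (8) then gives $a=0$. □

Put $\ell:=\beta(\mu/\omega(\theta)-1)$, so that $u=\omega(\theta)(\ell e-\beta d)$ and $\ell_k\to0$. Dividing (8) by $\omega(\theta^+)=(1-\alpha)\omega(\theta)$ gives
$$d^+=(1-\beta)d+\ell e-a^{p+1}\chi+O\Big(at+(|\ell|+\|d\|)(a+|\ell|+\|d\|)\Big). \tag{18}$$
Let $\tau_k:=t_k^{1/(2p+1)}$. Since $a_k\to0$, we have $\tau_{k+1}/\tau_k\to1$.

**Lemma 11.** *We have $a_k=O(\tau_k)$ and $\|d^k\|+|\ell_k|=O(\tau_k^{p+1})$.*

*Proof.* For the chosen step, the error term in (18) is $O(t_k)+o(|\ell_k|+\|d^k\|)$. The vectors $e$ and $\chi$ are linearly independent, and $t_k\le\tau_k^{p+1}$. Hence
$$a_k^{p+1}+|\ell_k|=O\big(\|d^k\|+\|d^{k+1}\|+\tau_k^{p+1}\big). \tag{19}$$

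For large $k$ the choice $a=0$, $\ell=0$, $\beta=1$ is admissible, and by (18) it makes (17) of size $O(\|d^k\|^4)$. The chosen step does at least as well, so $Q(d^{k+1})=O(a_kt_k+\|d^k\|^4)$. Since $d^{k+1}\to0$ and $Q_2$ is positive definite,
$$\|d^{k+1}\|=O\big(a_k^{1/2}\tau_k^{p+1/2}+\|d^k\|^2\big).$$
By Young's inequality, for each $\epsilon>0$ there is a $C_\epsilon$ with
$$a^{1/2}\tau^{p+1/2}\le\epsilon a^{p+1}+C_\epsilon\tau^{p+1}.$$
Insert (19) and take $\epsilon$ small. For large $k$ we obtain
$$\|d^{k+1}\|\le\tfrac12\|d^k\|+C\tau_k^{p+1}.$$
Since $\tau_{k+1}/\tau_k\to1$, the ratio $\|d^k\|/\tau_k^{p+1}$ is bounded. The other two estimates follow from (19). □

Let $v:=\Pi\chi$ and $q:=\|v\|^2=|J||K|/n>0$.

**Lemma 12.** *We have $a_k/\tau_k\to a_*$, where $a_*^{2p+1}=\nu/((p+1)q\theta_*)$.*

*Proof.* Use the scaled variables $\hat a=a/\tau_k$, $\hat\ell=\ell/\tau_k^{p+1}$, and $\hat d=d^k/\tau_k^{p+1}$. By (18), the objective (17) divided by $\tau_k^{2p+2}$ equals
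$$-\frac{\nu}{\theta_*}\hat a+Q_2\big((1-\beta)\hat d+\hat\ell e-\hat a^{p+1}\chi\big) \tag{20}$$
up to an error that tends to zero uniformly on bounded sets.

By Lemma 11, the scaled variables of the chosen steps are bounded. Let $(\hat d,\hat a,\hat\ell,\beta)$ be a limit point. Any fixed choice with $\hat a\ge0$, $\hat\ell\in R$, and $\beta\in(0,1]$ is admissible for large $k$, because its target $\mu$ tends to $\omega_*$. By continuity, the limit point therefore minimizes (20), for the given $\hat d$, over $\hat a\ge0$, $\hat\ell\in R$, and $\beta\in[0,1]$.

Minimization over $\hat\ell$ removes the mean of the argument of $Q_2$. So $(\hat a,\beta)$ minimizes
$$-\frac\nu{\theta_*}\hat a+\frac12\|\hat d^+\|^2,\qquad\hat d^+:=(1-\beta)\Pi\hat d-\hat a^{p+1}v.$$
Here $\hat d^+$ is the limit of $d^{k+1}/\tau_{k+1}^{p+1}$ along the same subsequence. The derivative with respect to $\hat a$ is
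$$-\nu/\theta_*-(p+1)\hat a^p\,v^T\hat d^+.$$
It is negative at $\hat a=0$, so it vanishes at the minimizer. Hence $v^T\hat d^+<0$.

Every limit point of $d^k/\tau_k^{p+1}$ arises as such a $\hat d^+$, as one sees by passing to a subsequence of the preceding iterations. Therefore $v^T\hat d\le0$ as well. Consequently
$$\|\hat d^+\|^2=(1-\beta)^2\|\Pi\hat d\|^2-2(1-\beta)\hat a^{p+1}v^T\hat d+q\hat a^{2p+2}\ \ge\ q\hat a^{2p+2},$$
with equality at $\beta=1$. So $\hat a$ minimizes $-\nu\hat a/\theta_*+q\hat a^{2p+2}/2$, and this gives $\hat a=a_*$. □

*Proof of Theorem 9.* By Lemma 12,
$$\frac1{\tau_{k+1}}-\frac1{\tau_k}=\frac{(1-a_k)^{-1/(2p+1)}-1}{\tau_k}\ \to\ \frac{a_*}{2p+1}.$$
Hence
$$\frac1{t_k}\sim\frac{\nu n}{(p+1)\theta_*|J||K|}\Big(\frac k{2p+1}\Big)^{2p+1}.$$
Now apply Lemma 4 with $w^\infty=\omega_*e$, for which $g_J^\infty/g^\infty=|J|/n$. □

## 6. Longest steps in a wide neighborhood

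Linear divergence is not confined to potential reduction. Fix $\lambda\in(0,1)$, $\gamma_1\in(0,1]$, and $0<\sigma'\le\sigma''<\bar\sigma<1$.

**Algorithm V.** Choose any $\sigma_k\in[\sigma',\sigma'']$ and put $\mu:=\sigma_kg/n$ in (3). Take the largest $\alpha\in[0,1]$ for which the new point is interior and
$$w^+\ge\lambda(g^+/n)e,\qquad g^+\ge\kappa\theta^+,\qquad g^+\le\big(1-\alpha(1-\bar\sigma)\big)g. \tag{21}$$

This is the longest-step form of the method of [6]. It includes Algorithm IPF of Wright [18, Chapter 6].

**Theorem 13.** *On every infeasible pair, Algorithm V has $\|(x^k,z^k)\|_1=\Theta(k)$ and $R_k=\Theta(k)$.*

*Proof.* By (21), the $w^k$ stay in a compact set of positive vectors. Put $F_0:=g-\kappa\theta$ and $F_i:=w_i-\lambda g/n$ for $i=1,\dots,n$. By (11), up to terms $O(a^2)$,
$$F_0^+=(1-\alpha)F_0+\alpha n\mu,\qquad F_i^+=(1-\alpha)F_i+\alpha(1-\lambda)\mu,\qquad g^+=\big(1-\alpha(1-\sigma_k)\big)g.$$
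Since $\alpha\ge at$, a small fixed multiple of $t$ is an admissible value of $a$. Thus $a_k\ge\epsilon_6t_k$, which gives $t_k=O(1/k)$. So Lemma 6 applies.

For large $k$, the quadratic term of $g^+$ is negative by (11), so the last inequality in (21) is strict. Since $\alpha_k<1$ is maximal, one of $F_0,\dots,F_n$ vanishes at every sufficiently late iterate.

Let $F_i$ vanish at infinitely many iterates. Then it vanishes at the limit, and there
$$\mathcal LF_0=g_J,\qquad\mathcal LF_i=-\lambda g_J/n\quad(i\in K),\qquad\mathcal LF_i=\lambda g_K/n\quad(i\in J),$$
according to the index $i$. These numbers are nonzero unless $K=\emptyset$ and $i\ge1$. That case cannot occur, since (11) would then give, for all large $k$,
$$F_i^+=(1-\alpha-a^2)F_i+\alpha\big((1-\lambda)\mu+O(a)\big)>0.$$
So (12), applied to a function that vanishes at the $k$th iterate, shows that $S_k=O(t_k)$.

Given a large $k$, let $j<k$ be the last index with $t_j\ge2t_k$. Then $j$ is large, so $a_l\le1/2$ for $l\ge j$, and $t_j\le4t_k$. By the Cauchy–Schwarz inequality,
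$$\ln2\le-\sum_{l=j}^{k-1}\ln(1-a_l)\le2\sum_{l=j}^{k-1}a_l\le2\sqrt{kS_j}=O\big(\sqrt{kt_k}\big).$$
Hence $t_k=\Theta(1/k)$, and Lemma 4 finishes the proof. □

## 7. Concluding remarks

We close with some consequences, an explanation of the slow growth, and the limits of our results.

**(A) The dependence on $\gamma_0$.**

Fix an infeasible pair and $\rho_0$, use an exact line search, and let $\gamma_0=\rho_0/\rho$ tend to zero. Assume that the optimality tolerance is below $\gamma_1\theta_*g_1$, so that it is never met.

Algorithms I–III as stated in [10] stop when the decrease available along (3) falls below a constant times $\gamma_0^4$. By Theorem 2 this takes $\Theta(\gamma_0^{-2})$ iterations. The test $R_k>\rho$ succeeds after $\Theta(\gamma_0^{-1})$ iterations. So on every infeasible instance the factor $\gamma_0^{-4}$ can be lowered to $\gamma_0^{-2}$ for the first rule and to $\gamma_0^{-1}$ for the second, and no further.

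**(B) Approximate certificates.**

Suppose that $J_P\ne\emptyset$. In Theorems 2 and 13 we then have $b^Ty^k=\Theta(k)$, while
$$A^Ty^k+z^k\to(1-\theta_*)c+\theta_*\rho_0e.$$
Hence the usual error $\|A^Ty^k+z^k\|/b^Ty^k$ of the approximate Farkas certificate is of exact order $1/k$, provided that $c$ is not a negative multiple of $e$. The iterates need $\Theta(1/\epsilon)$ iterations to reach error $\epsilon$.

**(C) Why the growth is only polynomial.**

The family of steps in Algorithm IV does permit geometric growth. Take $p=1$, $\beta=1$, $\mu=\omega_*$, and a small fixed $a$. By (8),
$$\|w^+-\omega_*e\|\le C(a+\|w-\omega_*e\|)^2.$$
So the condition $\|w-\omega_*e\|\le a$, once reached, is preserved, and $t$ shrinks by the factor $1-a$ at each step.

Minimization of $\psi$ rejects these steps. On an infeasible problem $\psi$ is bounded below, and advancing by $a$ gains only about $at$. The resulting loss of centrality costs about $a^{2p+2}$. Balancing the two gives the exponent $2p+1$.

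**(D) Another potential function.**

Section 6(D) of [10] discusses a function of Kojima, Noma, and Yoshise, which has no barrier on $g/\theta$. In our notation, with any $\kappa>0$, it is
$$\psi'=(n+\nu)\ln(g+\kappa\theta)-\sum_i\ln w_i-n\ln n.$$
Our proof for Algorithm II used only three properties of $\psi$: compact sublevel sets for $\theta\in[\theta_*,1]$, $E>0$, and $\partial D/\partial g>0$.

All three hold for $\psi'$. It tends to infinity as $g\to0$ or $g\to\infty$, and as any $w_i/g\to0$. Its $E$ exceeds that of $\phi$. Its $D$ is $(n+\nu)g/(g+\kappa\theta)$. So the iterates also diverge linearly when Algorithm II uses $\psi'$ with an $\eta$-line search.

**(E) Limits of the results.**

Except for Theorem 1, our estimates are asymptotic for a fixed instance and starting point. They are consistent with the polynomial bounds of [10], where $\rho_0$ is proportional to $\rho$. For Algorithms II and III they require the line search.

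We bound the information carried by the size of the iterates. An exact certificate may be obtained earlier in other ways, for instance by a projection. Finally, we have not treated different primal and dual step sizes, which are common in practice.
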